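# THE WORST-CASE COMPLEXITY OF A GLOBALLY CONVERGENT NONLINEAR ABS ALGORITHM

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $f:R^n\to R^n$ be a continuously differentiable mapping with Jacobian matrix $A(x)$, and let $F(x)=\frac12\|f(x)\|^2$. All norms are Euclidean or spectral. To solve the system

$$f(x)=0,$$

Lukšan and Spedicato [8] inserted an Armijo line search into every minor iteration of the implicit QR algorithm of the ABS class [2]. Their method has parameters $0<\beta<1$, $\gamma>0$ and $\Delta>0$, and can be written as follows.

**Algorithm 1**

The cycle leading from $x_i$ to $x_{i+1}$ consists of these steps.

1. Put $y_1=x_i$, $H_1=I$ and $k=1$.
2. Evaluate $f_k=f(y_k)$, $A_k=A(y_k)$ and $g_k=A_k^Tf_k$. If $H_kg_k=0$, end the cycle with $x_{i+1}=y_k$.
3. Choose an *admissible* vector $z_k$, that is, one with $z_k^TH_kg_k\ne0$. Put $p_k=H_k^Tz_k$ and $v_k=A_kp_k$.
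4. Put
$$\alpha_k=\operatorname{sign}(v_k^Tf_k)\min\left(\frac{|v_k^Tf_k|}{v_k^Tv_k},\frac{\Delta}{\|p_k\|}\right),$$
and let $l_k\ge0$ be the least integer such that
$$F(y_k-\beta^{l_k}\alpha_kp_k)-F(y_k)\le-\gamma\beta^{l_k}\alpha_kv_k^Tf_k.\tag{1}$$
5. Put $y_{k+1}=y_k-\beta^{l_k}\alpha_kp_k$. If $k=n$, end the cycle with $x_{i+1}=y_{n+1}$.
6. Put $H_{k+1}=H_k-H_kA_k^Tv_kz_k^TH_k/v_k^Tv_k$, increase $k$ by one and return to 2.

In [8], the first vector is $z_1=g_1$ and the others are left free. The implicit QR algorithm takes the unit vectors $z_k=e_k$. The bound in step 4 is printed in [8] as $\Delta\|p_k\|$. We read it as $\Delta/\|p_k\|$, so that $\Delta$ limits the length of a step, and we allow $\Delta=\infty$.

Let $\mathcal L=\{x:\|f(x)\|\le\|f(x_1)\|\}$, and let $\mathcal D$ be the set of points within distance $\Delta$ of $\mathcal L$. We use the assumptions of [8]:

A1: $\|A(x)\|\le\overline A$ for $x\in\mathcal D$.

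A2: $\|A(y)-A(x)\|\le\overline L\|y-x\|$ for $x,y\in\mathcal D$.

A3: $\|A^{-1}(x)\|\le1/\underline A$ for $x\in\mathcal L$.

Throughout, we suppose that $\gamma\le1/4$ and $\Delta\ge\underline A/\overline L$. The latter can be arranged by enlarging $\overline L$. We write

$$h_i=\overline L\|f(x_i)\|/\underline A^2,\qquad h=h_1,\qquad \kappa=\overline A/\underline A.$$

It is shown in [8] that every cycle multiplies $\|f\|$ by at most $1-\beta\gamma(1-\gamma)/(\kappa^2+h)$. The proof uses only the first minor iteration, which is a steepest descent step. Of the other $n-1$ iterations it requires only that they do not increase $F$. They do matter near a solution, as the local theory shows (see [1], [5] and the survey [6]). The same holds for restarted conjugate gradient methods [4], whose directions may lose their independence away from a solution [7].

In this contribution we ask what these $n-1$ iterations achieve far from a solution, and whether the free vectors $z_k$ matter there. The natural standard is the damped Newton method. It needs at most $2h$ steps to enter its quadratic phase, whatever $\kappa$ and $n$ are [11]. A similar bound holds for Nesterov's method [9], and the order $h$ is optimal for methods of Gauss–Newton type when the dimension is unrestricted [12]. We prove three results.

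- Under A2 and A3, every admissible choice of $z_1,\dots,z_n$ gives global and quadratic convergence. The quadratic phase begins after $O(1+nh^2)$ cycles. Neither A1 nor the steepest descent step is needed (Theorem 1).
- Under A2 and A3, a projected gradient choice of $z_k$ reduces this number to $O(1+h)$, with a constant independent of $\kappa$ and $n$ (Theorem 2).
- Under A1–A3, with $z_1=g_1$, fixed $n\ge3$ and $h\ge2$, the worst-case number of cycles needed to reach $h_i\le1$ has the exact order
$$h+\kappa^2\ln(1+h^2/\kappa^2).$$
The worst case is taken over problems, vectors $z_k$ and bounds $\Delta$. This order is attained with $z_k=e_k$ for $k>1$ (Theorem 3).

For $\kappa\ge h$, the implicit QR choice can therefore require of the order of $h^2$ cycles, while $O(h)$ suffice with another choice. To our knowledge, these are the first global bounds for Algorithm 1 that do not involve $\kappa$, and the first lower bound.

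## 2 Upper bounds

Algorithm 1 is invariant under multiplication of $x$ and $f$ by positive constants. In this section we therefore assume $\underline A=\overline L=1$, so that $h_i=\|f(x_i)\|$ and $\Delta\ge1$.

We examine one cycle. The symbols $f_k$, $A_k$, $g_k$ are also used at its last point. Let

$$S_k=\{p\in R^n:\ v_j^TA_jp=0\ \text{ for all }j<k\}.$$

**Lemma 1.** *The subspace $S_k$ has dimension $n-k+1$. The matrix $H_k^T$ maps $R^n$ onto $S_k$, fixes every vector of $S_k$, and satisfies $H_k^Tz-z\in\operatorname{span}(p_1,\dots,p_{k-1})$ for all $z$. If the cycle ends at $y_m$, then $f_m$ is orthogonal to $A_mS_m$.*

**Proof.** Let $c_k=A_k^Tv_k$. Admissibility gives $v_k^Tf_k\ne0$, so $c_k^Tp_k=v_k^Tv_k>0$. The update reads

$$H_{k+1}^T=\left(I-\frac{p_kc_k^T}{c_k^Tp_k}\right)H_k^T.$$

Since $p_k\in S_k$, the first factor projects $S_k$ onto its hyperplane $S_{k+1}$ along $p_k$. The first two assertions follow by induction. At the end of the cycle, either $S_m=\{0\}$ or $H_mg_m=0$. In both cases $g_m$ is orthogonal to $S_m$. □

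Rescaling $z_k$ changes neither $y_{k+1}$ nor $H_{k+1}$. We may thus assume $\|v_k\|=1$ and $\sigma_k=v_k^Tf_k>0$. Put

$$t_k=\beta^{l_k}\alpha_k,\qquad \lambda_k=t_k\|p_k\|,\qquad r_k=\|f_k\|,\qquad q_k=\frac{\sigma_k}{r_k\|p_k\|}.$$

Here $\lambda_k$ is the length of the step and $q_k$ is the slope of $\|f\|$ along $p_k$. By (1), all iterates lie in $\mathcal L$. Hence A3 gives

$$\|p_k\|\le1,\qquad \lambda_k\le t_k\le\sigma_k\le r_k\le r_1.$$

**Lemma 2.** *Let A2 and A3 hold. Then the line search terminates, and*

$$r_k^2-r_{k+1}^2\ge2\gamma t_k\sigma_k\ge2\gamma\lambda_k^2,\qquad r_k-r_{k+1}\ge\gamma q_k\lambda_k.\tag{2}$$

*Moreover,*

$$\text{either}\quad t_k=\sigma_k\quad\text{or}\quad\lambda_k\ge\beta\min(1,2q_k/5).\tag{3}$$

**Proof.** We omit the index $k$. Suppose that $0<t\le\sigma$ and $t\|p\|\le\min(1,2q/5)$. By A2,

$$f(y-tp)=f-tv+s,\qquad \|s\|\le t^2\|p\|^2/2.$$

Since $\|f-tv\|\le r$ and $t^2\|p\|^2\le t\|p\|\le r$, we obtain

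$$F(y-tp)-F(y)\le-t\sigma+\frac{t^2}2+r\|s\|+\frac{\|s\|^2}2\le-\frac{t\sigma}2+\frac58rt^2\|p\|^2\le-\frac{t\sigma}4.$$

Every such $t$ therefore satisfies the Armijo condition. If $t_k\ne\sigma_k$, then either $\lambda_k=\Delta\ge1$ or the stepsize $t_k/\beta$ was rejected. This proves (3).

The first part of (2) follows from (1). The second follows from $t_k\sigma_k=q_k\lambda_kr_k$ and $r_k^2-r_{k+1}^2\le2r_k(r_k-r_{k+1})$. □

For a linear system and full steps, $f_m$ always lies in $A_mS_m$, so the remaining directions can remove the whole residual. The next lemma shows that in general the defect is controlled by the distance travelled in the cycle, uniformly in $n$ and $\kappa$.

**Lemma 3.** *Let A2 and A3 hold, and put $C_0=11/\beta$. At every point $y_m$ of the cycle,*

$$d_m:=\operatorname{dist}(f_m,A_mS_m)\le C_0\Lambda_mr_1,\qquad\text{where}\quad\Lambda_m=\lambda_1+\dots+\lambda_{m-1}.$$

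**Proof.** We have $d_1=0$ and $d_m\le r_1$. So we may assume that $m\ge2$ and $\Lambda=\Lambda_m<\beta/10$.

Let $V=[v_1,\dots,v_{m-1}]$ and $P=[p_1,\dots,p_{m-1}]$. For $1\le j<m$, put $B_j=A_{j+1}-A_j$, so that $\|B_j\|\le\lambda_j$. Let $E_j$ be the diagonal matrix of order $m-1$ whose first $j$ diagonal entries are one and whose other entries are zero.

First we show that $V$ is well conditioned. The identity $A_mP=V+\sum_jB_jPE_j$ and A3 give $\|P\|\le\|V\|+\Lambda\|P\|$. Hence $\|P\|\le\frac{10}9\|V\|$.

Write $V^TV=I+N+N^T$ with $N$ strictly upper triangular. For $a<b$ we have $p_b\in S_b$, and so

$$N_{ab}=v_a^T(A_b-A_a)p_b=\sum_{j=a}^{b-1}v_a^TB_jp_b.$$

In matrix form, $N=\sum_jE_jV^TB_jP(I-E_j)$. Consequently $\|N\|\le\frac{10}9\Lambda\|V\|^2$ and $\|V\|^2\le1+\frac29\|V\|^2$. It follows that

$$\|V\|^2\le\frac97,\qquad\|N\|\le\frac{10}7\Lambda\le\frac17.$$

All singular values of $V$ therefore lie in $[0.84,1.14]$.

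The orthogonal complement of $A_mS_m$ is spanned by the vectors $A_m^{-T}A_a^Tv_a$, $a<m$. These are the columns of

$$W=V-A_m^{-T}\sum_jB_j^TVE_j.$$

Since $\|W-V\|\le1.14\Lambda$, the least singular value of $W$ is at least $0.72$. Thus

$$0.72\,d_m\le\|W^Tf_m\|\le\|V^Tf_m\|+1.14\Lambda r_1.\tag{4}$$

It remains to estimate $V^Tf_m$. By A2, $f_{j+1}=f_j-t_jv_j+s_j$ with $\|s_j\|\le\lambda_j^2/2$, so $\sum_j\|s_j\|\le\Lambda r_1/2$. Let $t$ and $\sigma$ be the vectors with entries $t_j$ and $\sigma_j$. Summing from $j=a$ to $m-1$ and multiplying by $v_a^T$, for each $a$, we get

$$V^Tf_m=(\sigma-t)-Nt+\sum_jE_jV^Ts_j.$$

We bound the three terms in turn.

- If $t_j\ne\sigma_j$, then (3) and $\lambda_j<\beta$ give $\lambda_j\ge2\beta q_j/5\ge2\beta\sigma_j/(5r_1)$. Hence $\|\sigma-t\|\le2.5\Lambda r_1/\beta$.
- The identity $Vt=f_1-f_m+\sum_js_j$ gives $\|t\|\le2.05r_1/0.84\le2.5r_1$. Hence $\|Nt\|\le3.6\Lambda r_1$.
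- The last sum has norm at most $0.57\Lambda r_1$.

Inserting these bounds into (4), we obtain $0.72\,d_m\le7.81\Lambda r_1/\beta$, which proves the lemma. □

**Theorem 1.** *Let A2 and A3 hold, and put $M=nC_0^2/(2\gamma)$. For arbitrary admissible vectors $z_k$, including $z_1$, every cycle of Algorithm 1 satisfies*

$$h_{i+1}^2\le\frac{Mh_i^4}{1+Mh_i^2}.\tag{5}$$

*In particular, $f(x_i)\to0$ quadratically. For $0<\underline h\le1/2$, the inequality $h_i\le\underline h$ holds after at most*

$$\lceil3Mh^2\rceil+\lceil\log_2\log_2\underline h^{-2}\rceil$$

*cycles.*

**Proof.** Let the cycle end at $y_m$. Lemma 1 gives $d_m=r_m=h_{i+1}$. By Lemma 3, the Cauchy–Schwarz inequality and (2),

$$h_{i+1}^2\le C_0^2h_i^2\,n\sum_{k<m}\lambda_k^2\le Mh_i^2(h_i^2-h_{i+1}^2).$$

This is (5). The numbers $u_i=Mh_i^2$ therefore satisfy

$$u_{i+1}\le u_i^2/(1+u_i).\tag{6}$$

While $u_i\ge1/2$, each cycle decreases $u_i$ by at least $u_i/(1+u_i)\ge1/3$. Once $u_i\le1/2$, we have $u_{i+j}\le2^{-2^j}$. Since $M\ge1$, the bound on the number of cycles follows. □

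The square of $h$ appears because an arbitrary direction may be almost tangent to a level surface of $F$. A step can then destroy conjugacy and still gain very little. To prevent this, we take the steepest direction available in $S_k$.

**Algorithm 2**

This is Algorithm 1 with $z_k=\Pi_kg_k$, where $\Pi_k$ is the orthogonal projector onto $S_k$. By Lemma 1, $p_k=z_k$, so the matrices $H_k$ need not be formed. Each cycle starts with $\Pi_1=I$, and steps 2, 3 and 6 are carried out as follows.

- In step 2, end the cycle if $\Pi_kg_k=0$.
- In step 3, put $p_k=\Pi_kg_k$ and $v_k=A_kp_k$.
- In step 6, put $c_k=A_k^Tv_k$ and
$$\Pi_{k+1}=\Pi_k-\frac{\Pi_kc_kc_k^T\Pi_k}{c_k^T\Pi_kc_k}.$$

The choice is admissible because $z_k^TH_kg_k=\|\Pi_kg_k\|^2$. It also gives $z_1=g_1$, as required in [8]. The idea of this choice is classical. The update is that of the Huang algorithm [2], and gradients are projected in this way in the conjugate direction methods of Zoutendijk [13] and Pearson [10], with gradient differences in place of $c_k$. The proof below combines Lemma 3 with Łojasiewicz's device of bounding the length of a descent path by the decrease along it.

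**Theorem 2.** *Let A2 and A3 hold, and put $K=22/(\beta\gamma)$. Every cycle of Algorithm 2 satisfies*

$$h_{i+1}\le\frac{Kh_i^2}{1+Kh_i}.\tag{7}$$

*For $0<\underline h\le1/2$, the inequality $h_i\le\underline h$ holds after at most*

$$\lceil3Kh\rceil+\lceil\log_2\log_2\underline h^{-1}\rceil$$

*cycles.*

**Proof.** Let $A_kp$, with $p\in S_k$, be the orthogonal projection of $f_k$ onto $A_kS_k$. By A3,

$$\|A_kp\|^2=p^Tg_k\le\|p\|\,\|\Pi_kg_k\|\le\|A_kp\|\,\|\Pi_kg_k\|.$$

Since $p_k$ is a positive multiple of $\Pi_kg_k$, we obtain

$$q_kr_k=\|\Pi_kg_k\|\ge\|A_kp\|=\sqrt{r_k^2-d_k^2}.$$

Let $m$ be the first index with $d_m\ge r_m/\sqrt2$. It exists by Lemma 1. For $k<m$ we have $q_k\ge1/\sqrt2$, so (2) gives $\Lambda_m\le\sqrt2\,(r_1-r_m)/\gamma$. By Lemma 3,

$$h_{i+1}\le r_m\le\sqrt2\,C_0\Lambda_mr_1\le\frac{2C_0}\gamma\,h_i(h_i-h_{i+1}).$$

This is (7). The numbers $u_i=Kh_i$ satisfy (6), and the count follows as in Theorem 1. □

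Algorithm 2 does not need to know $\underline A$ or $\overline L$. Like Algorithm 1, it uses $O(n^2)$ arithmetic operations per minor iteration, and it needs the Jacobian only through the three products $A_k^Tf_k$, $A_kp_k$ and $A_k^Tv_k$. The proof of Lemma 2 also shows that $l_k=O(1+\ln(1+h))$ for both algorithms.

For $n\le2$, Algorithm 1 with $z_1=g_1$ coincides with Algorithm 2, since $\dim S_2\le1$. A slow example thus needs at least three variables.

## 3 A lower bound

We construct a mapping of the variables $x=(\xi,w,u)$, depending on a small parameter $\varepsilon$ of order $1/\kappa$. The variable $\xi$ is stiff and absorbs the steepest descent step, as in the classical zigzag [3]. The other two steps move the iterate around an almost closed parallelogram in the $(w,u)$-plane, with two sides per cycle. At each vertex, the search direction is almost tangent to the level surface of $F$.

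Fix a smooth function $\chi:R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

We first need a smooth mapping $\Gamma:R^2\to R^2$ such that $D\Gamma$, $(D\Gamma)^{-1}$ and $D^2\Gamma$ are bounded and

$$\Gamma(w,\rho)=\rho\,\big(\cos\ln(\rho+w),\ \sin\ln(\rho+w)\big)\tag{8}$$

whenever $\rho\ge3$ and $|w|/\rho$ is sufficiently small.

To obtain it, write $(w,\rho)=R(\sin\varphi,\cos\varphi)$. Let $\nu$ and $\vartheta$ be smooth $2\pi$-periodic functions that equal $\cos\varphi-1$ and $\ln(1+\tan\varphi)-\varphi$, respectively, near $\varphi=0$. Both expressions are $O(\varphi^2)$, so we can make $|\nu|$ and $|\vartheta'|$ uniformly as small as we wish. Put

$$\tilde R=R\,(1+\chi(R)\nu(\varphi)),\qquad\theta=\varphi+\chi(\tilde R)\big(\ln\tilde R+\vartheta(\varphi)\big),\qquad\Gamma=\tilde R(\cos\theta,\sin\theta).$$

Then (8) holds, and $\Gamma$ is linear and invertible near the origin. Its Jacobian is nonsingular elsewhere too, since both substitutions $(R,\varphi)\mapsto(\tilde R,\varphi)\mapsto(\tilde R,\theta)$ are triangular with positive diagonal. For $R\ge3$, multiplying the argument by $\lambda\ge1$ multiplies $\Gamma$ by $\lambda$ and rotates it through the angle $\ln\lambda$. The three bounds follow by compactness.

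Next, let $0\le\delta\le1/10$. Choose smooth functions $a$, $b$, $\psi$ of a variable $\tau$, supported in $[-4,4]$, such that for $\eta=\pm1$

$$\begin{array}{llll}
a=2\eta,& b'=\tau-3\eta+\delta,&\psi=\eta&\text{on }I_\eta=\{|\tau-\eta|\le1/2\},\\[2pt]
a=\tau-\eta,& b'=\tau-2\eta-\delta,&\psi=\eta&\text{on }J_\eta=\{|\tau-3\eta|\le1/2\}.
\end{array}$$

The four intervals are disjoint. We take $a$ and $\psi$ independent of $\delta$, and $b$ affine in $\delta$. With $\tau=w/(\varepsilon u)$, define

$$\omega=\frac\xi\varepsilon+\chi(\varepsilon u)\,\varepsilon u\,\psi(\tau),\qquad\rho=u+\chi(\varepsilon u)\,\varepsilon u\,\big(a(\tau)+\varepsilon b(\tau)\big),$$

$$f(x)=\big(\omega,\ \Gamma(w,\rho)\big).\tag{9}$$

The terms containing $\chi$ are zero for $\varepsilon u\le1$.

**Lemma 4.** *There is an absolute constant $C_1\ge1$ such that, for all sufficiently small $\varepsilon$, the mapping (9) satisfies A1–A3 on the whole of $R^3$ with*

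$$\overline A=C_1/\varepsilon,\qquad\overline L=C_1,\qquad\underline A=1/C_1.$$

**Proof.** Let $c$ be smooth and compactly supported. The function $Q(w,v)=\chi(v)\,v\,c(w/v)$ has bounded first and second derivatives. Indeed, it is homogeneous of degree one for $v\ge2$, and it vanishes outside a compact set for $v\le2$.

The terms containing $\chi$ have the form $Q(w,\varepsilon u)$. Hence $\omega$ and $\rho$ have uniformly bounded second derivatives, and the Jacobian of $x\mapsto(\omega,w,\rho)$ is

$$\begin{pmatrix}1/\varepsilon&O(1)&O(\varepsilon)\\0&1&0\\0&O(1)&1+O(\varepsilon)\end{pmatrix}.$$

Its inverse and its last two rows are uniformly bounded. Composition with $\Gamma$ in the last two variables gives the assertion. □

Put $\zeta=\omega/(\varepsilon u)$. We say that a point has *type* $\eta=\pm1$ if $|\tau-\eta|\le1/4$ and $2\le\eta\zeta\le3$.

**Lemma 5.** *There are positive absolute constants $D$, $C_2$ and $\varepsilon_0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $\delta=D\varepsilon$. Let $x_i$ have type $\eta$, with $\varepsilon u\ge3$ and $\Delta\ge C_2\varepsilon u$. Then $z_1=g_1$, $z_2=e_2$, $z_3=e_3$ are admissible in the cycle starting at $x_i$, and $l_1=l_2=l_3=0$. The point $x_{i+1}$ has type $-\eta$, and*

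$$\rho(x_{i+1})\ge e^{-C_2\varepsilon^2}\rho(x_i).$$

**Proof.** We first keep $\delta\in[0,1/10]$ arbitrary and compute the full steps

$$y_{k+1}=y_k-\alpha_kp_k,\qquad\alpha_k=\frac{p_k^Tg_k}{p_k^TG_kp_k},\qquad G_k=A_k^TA_k.$$

Afterwards we check that the algorithm takes them. Subscripts on $\tau$, $\zeta$, $\rho$, $u$ refer to the points $y_k$, and we write $u=u_1$, $\zeta=\zeta_1$. All constants in $O(\cdot)$ are absolute and, in particular, independent of $\delta$.

We shall find that $u_k=u(1+O(\varepsilon))$ and $|\tau_k|<4$. So $\chi=1$ and (8) apply near each $y_k$. There we have $F=(\omega^2+\rho^2)/2$ and

$$g=\omega\nabla\omega+\rho\nabla\rho,\qquad G=\nabla\omega\nabla\omega^T+\nabla\rho\nabla\rho^T+\mu(\nabla\rho+e_2)(\nabla\rho+e_2)^T,$$

where $\mu=\rho^2/(\rho+w)^2=1+O(\varepsilon)$. On $I_\eta\cup J_\eta$,

$$\nabla\omega=(1/\varepsilon,\,0,\,\eta\varepsilon),\qquad\zeta(x)=\frac{\xi}{\varepsilon^2u}+\eta.$$

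Differentiating $\rho=u(1+\varepsilon a+\varepsilon^2b)$ gives

$$\nabla\rho=\begin{cases}\big(0,\ \varepsilon b',\ 1+2\eta\varepsilon+O(\varepsilon^2)\big)&\text{on }I_\eta,\\[2pt]\big(0,\ 1+\varepsilon b',\ 1-\eta\varepsilon+O(\varepsilon^2)\big)&\text{on }J_\eta.\end{cases}\tag{10}$$

*First step.* We have

$$p_1=g_1=u\big((\zeta,0,1)+O(\varepsilon)\big),\qquad G_1g_1=\frac{u\zeta}{\varepsilon^2}e_1+O(u).\tag{11}$$

Hence $\alpha_1=\varepsilon^2(1+\zeta^{-2})(1+O(\varepsilon))$. The step changes $\xi$ by $-\varepsilon^2u(\zeta+1/\zeta)+O(\varepsilon^3u)$. It changes $w$ by $O(\varepsilon^3u)$ and $u$ by $-\alpha_1u+O(\varepsilon^3u)$. Therefore

$$\tau_2=\tau_1+O(\varepsilon^2),\qquad\zeta_2=-1/\zeta+O(\varepsilon),\qquad\rho_2-\rho_1=-\alpha_1u+O(\varepsilon^3u).$$

It follows that

$$F(y_2)-F(y_1)=\varepsilon^2u^2\left(\frac{\zeta^{-2}-\zeta^2}2-1-\zeta^{-2}+O(\varepsilon)\right)=-\left(\frac12+O(\varepsilon)\right)\alpha_1p_1^Tg_1.\tag{12}$$

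The subspace $S_2$ is orthogonal to $G_1g_1$. By (11), every $p\in S_2$ has first component $O(\varepsilon^2)\|p\|$, and so $\nabla\omega^Tp=O(\varepsilon)\|p\|$. For bounded $p,p'\in S_2$, the terms containing $\omega$ thus contribute only $O(\varepsilon^2u)$ to $p^Tg$ and $O(\varepsilon^2)$ to $p^TGp'$, as long as $\zeta_k=O(1)$.

*Second step.* By (11),

$$p_2=e_2-\frac{e_2^TG_1g_1}{g_1^TG_1g_1}g_1=e_2+O(\varepsilon^2).$$

Since $\tau_2\in I_\eta$, formula (10) gives

$$p_2^Tg_2=\varepsilon u\big(b'(\tau_2)+O(\varepsilon)\big),\qquad p_2^TG_2p_2=1+O(\varepsilon).$$

Here $|b'(\tau_2)|>1$, so $z_2$ is admissible. The step changes $w$ by $-\varepsilon u(b'(\tau_2)+O(\varepsilon))$, and it changes $\xi$ and $u$ by $O(\varepsilon^3u)$. Hence

$$\tau_3=\tau_2-b'(\tau_2)+O(\varepsilon)=3\eta-\delta+O(\varepsilon)\in J_\eta,\qquad\zeta_3=\zeta_2+O(\varepsilon).$$

Since $a(\tau_3)-a(\tau_2)=-\delta+O(\varepsilon)$, we get

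$$\rho_3/\rho_2=1-\varepsilon\delta+O(\varepsilon^2).\tag{13}$$

*Third step.* Let $p$ be a unit vector of the line $S_3$, and put $m=\varepsilon b'(\tau_2)$. With $\nabla\rho$ and $\mu$ taken at $y_2$, the condition $p^TG_2p_2=0$ reads

$$m\,\nabla\rho^Tp+\mu(1+m)(\nabla\rho+e_2)^Tp=O(\varepsilon^2).$$

Dividing by $\mu(1+m)=1+O(\varepsilon)$, we obtain $((1+m)\nabla\rho+e_2)^Tp=O(\varepsilon^2)$. By (10),

$$(1+m)\nabla\rho+e_2=(1+m)\,(0,\,1,\,1+2\eta\varepsilon)+O(\varepsilon^2).$$

By Lemma 1, $H_3^Te_3$ lies in $e_3+\operatorname{span}(g_1,e_2)$. It is nonzero because the first component of $g_1$ is nonzero. After rescaling $z_3$, we therefore have

$$p_3=\big(O(\varepsilon^2),\ 1,\ -1+2\eta\varepsilon+O(\varepsilon^2)\big).$$

At $y_3$, the second line of (10) gives

$$\nabla\rho^Tp_3=\varepsilon\big(b'(\tau_3)+3\eta\big)+O(\varepsilon^2)=\varepsilon(4\eta-2\delta)+O(\varepsilon^2).$$

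Consequently

$$p_3^Tg_3=\varepsilon u\big(4\eta-2\delta+O(\varepsilon)\big)\ne0,\qquad p_3^TG_3p_3=1+O(\varepsilon).$$

So $z_3$ is admissible, the step changes $\xi$ by $O(\varepsilon^3u)$, and

$$\tau_4=-\eta+\delta+O(\varepsilon),\qquad u_4/u_3=1+\varepsilon(4\eta-2\delta)+O(\varepsilon^2).$$

Since $a(\tau_4)-a(\tau_3)=-4\eta+\delta+O(\varepsilon)$, we get

$$\rho_4/\rho_3=1-\varepsilon\delta+O(\varepsilon^2).\tag{14}$$

In this step $\psi$ changes from $\eta$ to $-\eta$. Hence $\zeta_4=-1/\zeta-2\eta+O(\varepsilon)$, and $-\eta\zeta_4$ is within $O(\varepsilon)$ of the interval $[7/3,5/2]$. Thus $y_4$ has type $-\eta$.

*Acceptance of the steps.* All three steps have length $O(\varepsilon u)$, so the bound $\Delta$ is inactive if $C_2$ is large. For $k=1$, condition (1) holds with $l_1=0$ by (12), since $\gamma\le1/4$. For $k=2,3$, relations (13), (14) and $\omega=O(\varepsilon u)$ give

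$$F(y_{k+1})-F(y_k)=-\varepsilon\delta u^2+O(\varepsilon^2u^2),\qquad\alpha_kp_k^Tg_k=O(\varepsilon^2u^2).$$

The constants do not depend on $\delta$. Hence (1) holds with $l_k=0$ when $\delta=D\varepsilon$ and $D$ is a large enough absolute constant. We fix such a $D$, and then take $\varepsilon_0\le1/(10D)$ sufficiently small. Each of the three steps now multiplies $\rho$ by $1+O(\varepsilon^2)$, which gives the last assertion. □

Fix $n$, $\beta$ and $\gamma$. For given numbers $h$ and $\kappa$, let $T(h,\kappa)$ be the supremum of the number of cycles that Algorithm 1 with $z_1=g_1$ needs to reach $h_i\le1$. The supremum is taken over all admissible $z_2,\dots,z_n$, all $\Delta\ge\underline A/\overline L$, and all problems satisfying A1–A3 with $h_1\le h$ and $\overline A/\underline A\le\kappa$.

**Theorem 3.** *Let $n\ge3$. There are positive constants $c$ and $C$, depending only on $n$, $\beta$ and $\gamma$, such that for all $h\ge2$ and $\kappa\ge1$*

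$$c\,\Phi(h)\le T(h,\kappa)\le C\,\Phi(h),\qquad\text{where}\quad\Phi(h)=h+\kappa^2\ln(1+h^2/\kappa^2).$$

*The lower bound remains true if we require $z_k=e_k$ for $k>1$ whenever this vector is admissible.*

**Proof.** For the upper bound we use the normalization of Section 2. Consider a cycle with $r=h_i>1$. By (5),

$$r^2-h_{i+1}^2\ge\frac1{1+M},\qquad\text{so}\qquad r-h_{i+1}\ge\frac1{2(1+M)r}.$$

In the first minor iteration, $q_1=\|g_1\|/r\ge1$ and $\sigma_1=\|g_1\|^2/\|A_1g_1\|\ge r/\kappa$. By (2) and (3), this iteration decreases $\|f\|$ by at least $\gamma\min(2\beta/5,\,r/\kappa^2)$. Combining the two estimates, we obtain

$$r-h_{i+1}\ge c_1\min(1,\mu),\qquad\mu=\max(1/r,\ r/\kappa^2),$$

where $0<c_1\le1/2$ depends only on $n$, $\beta$ and $\gamma$. For $s\in[r/2,r]$,

$$\Phi'(s)=1+\frac2{1/s+s/\kappa^2}\ge1+\frac2{3\mu}.$$

Therefore $\Phi(h_i)-\Phi(h_{i+1})\ge2c_1/3$, and $T\le3\Phi(h)/(2c_1)$.

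For the lower bound, first take $f(x)=x$ and $\overline L=\Delta=1$. A cycle moves the iterate by at most $n$, so

$$T\ge(h-1)/n\ge h/(2n).\tag{15}$$

Next put $m=\min(h,\kappa)$, and note that

$$\kappa^2\ln(1+h^2/\kappa^2)\le2m^2\ln(2+h/\kappa).\tag{16}$$

Define $U$ and $\varepsilon$ by

$$U=\frac h{2C_1^3},\qquad\frac1\varepsilon=\min\left(\frac\kappa{C_1^2},\frac U8\right).$$

Then $1/\varepsilon$ lies between two absolute multiples of $m$. If $\varepsilon>\varepsilon_0$, then $m$ is bounded, the right-hand side of (16) is $O(h)$, and (15) suffices.

Otherwise, take the mapping (9) with $\delta=D\varepsilon$, $\Delta=\infty$ and

$$x_1=(\varepsilon^2U,\ \varepsilon U,\ U).$$

This point has type $1$. Decreasing $\varepsilon_0$ if necessary, we have $\rho(x_1)\ge U$ and $\|f(x_1)\|\le2U$. By Lemma 4, $h_1\le h$ and $\overline A/\underline A\le\kappa$.

If $n>3$, append the equations $x^{(j)}=0$, $j>3$, with zero initial values. The first three minor iterations are unchanged. By Lemma 1, $S_4=\operatorname{span}(e_4,\dots,e_n)$, so $H_4g_4=0$ and the cycle ends there.

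As long as $\rho\ge4/\varepsilon$, we have $\varepsilon u\ge3$ and Lemma 5 applies. By induction,

$$\|f(x_{j+1})\|\ge\rho(x_{j+1})\ge Ue^{-C_2\varepsilon^2j}\ge4/\varepsilon\qquad\text{for}\quad 0\le j\le\frac{\ln(\varepsilon U/4)}{C_2\varepsilon^2}.$$

All these iterates satisfy $h_{j+1}>1$. Since $\varepsilon U/4\ge\max(2,\,h/(8C_1\kappa))$, it follows that

$$T\ge c_2m^2\ln(2+h/\kappa)$$

with an absolute constant $c_2>0$. Together with (15) and (16), this proves the lower bound. □

Table 1 collects the bounds on the number of cycles needed to reach $h_i\le1$, for $h\ge2$.

| Method | Assumptions | Cycles | Source |
|---|---|---|---|
| Algorithm 1, $z_1=g_1$ | A1–A3 | $O((\kappa^2+h)\ln h)$ | [8] |
| Algorithm 1, any admissible $z_k$ | A2, A3 | $O(nh^2)$ | Theorem 1 |
| Algorithm 1, $z_1=g_1$, fixed $n\ge3$ | A1–A3 | $\Theta(h+\kappa^2\ln(1+h^2/\kappa^2))$ | Theorem 3 |
| Algorithm 2 | A2, A3 | $O(h)$ | Theorem 2 |
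| Damped Newton method (steps) | A2, A3 | $O(h)$ | [11] |

Table 1 – worst-case numbers of cycles

The slow example involves no backtracking and no bound on the step. It therefore also applies when (1) is replaced by simple decrease for $k>1$, as suggested in [8]. In this example a whole cycle reduces the residual only by a factor $1-O(\kappa^{-2})$. Thus, for $\kappa\le h\le\kappa^2$, the contraction factor obtained in [8] from the first minor iteration alone has the right order. The remaining iterations improve on it in the worst case only once $h_i$ falls below the order of $\kappa$, unless the vectors $z_k$ are chosen with care.

Notice that the term $h$ in the lower bound was obtained from a small $\Delta$. For $\Delta=\infty$ we have proved only the second term, which dominates up to a constant when $\kappa^2\ge h$. We have not determined the best dependence on $n$ in Theorem 1. All results concern exact arithmetic and a Jacobian evaluated at every minor iterate, so they do not cover the version `nl_iqr2` of [8].

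## References

[1] Abaffy, J., Galántai, A., Spedicato, E., *The local convergence of ABS methods for nonlinear algebraic equations,* Numer. Math., Vol. 51, pp. 429-439, 1987.

[2] Abaffy, J., Spedicato, E., *ABS Projection Algorithms: Mathematical Techniques for Linear and Nonlinear Equations,* Ellis Horwood, Chichester, 1989.

[3] Akaike, H., *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method,* Ann. Inst. Statist. Math., Vol. 11, pp. 1-16, 1959.

[4] Cohen, A.I., *Rate of convergence of several conjugate gradient algorithms,* SIAM J. Numer. Anal., Vol. 9, pp. 248-259, 1972.

[5] Deng, N., Spedicato, E., Zhu, M., *A local convergence theorem for nonlinear ABS algorithms,* Comp. Appl. Math., Vol. 13, pp. 49-59, 1994.

[6] Galántai, A., Spedicato, E., *ABS methods for nonlinear systems of algebraic equations,* Report DMSIA 5/2007, University of Bergamo, 2007.

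[7] Karimi, S., Vavasis, S., *Detecting and correcting the loss of independence in nonlinear conjugate gradient,* arXiv:1202.1479, 2012.

[8] Lukšan, L., Spedicato, E., *A globally convergent nonlinear ABS algorithm,* preprint.

[9] Nesterov, Yu., *Modified Gauss–Newton scheme with worst case guarantees for global performance,* Optimization Methods and Software, Vol. 22, pp. 469-483, 2007.

[10] Pearson, J.D., *Variable metric methods of minimisation,* Computer Journal, Vol. 12, pp. 171-178, 1969.

[11] Polyak, B., Tremba, A., *Solving underdetermined nonlinear equations by Newton-like method,* arXiv:1703.07810, 2017.

[12] Yudin, N., Gasnikov, A., *Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems,* arXiv:2612.00355, 2026.

[13] Zoutendijk, G., *Methods of Feasible Directions,* Elsevier, Amsterdam, 1960.
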